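# The minimax risk of robust active learning with binary responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study active learning of a binary regression when the model error may be much larger than the standard error. The target is the least squares approximation to the true response function on the link scale. Any point may be queried repeatedly, with independent responses.

For the logistic link we give one sequential method whose risk has an explicit finite-sample bound in terms of the true response function and the expected number of queries. No model and no smoothness are assumed. A two-point lower bound matches it up to a factor depending only on the number of parameters.

For logistic and probit links we then find the minimax risk, among all sequential designs and all estimates, over an $L_2$ neighbourhood of radius $\delta$. We assume bounded regressors, a non-atomic population and a compact, convex parameter set with interior. If $\delta$ is bounded and $\sqrt n\,\delta\to\infty$, this risk is asymptotic to
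$$\frac{\bar c^{\,2}}{n}+\frac{3-2\sqrt2}{4}\,\frac{\bar s\,\delta^4}{L_n^2}.$$
Here $\bar c$ is the largest value of the constant of López-Fidalgo and Wiens, $\bar s$ is the largest leverage, and $L_n\sim\log n$ for the logistic link without mislabelling. A fixed, known, positive mislabelling rate multiplies the second term by four for the logistic link and by two for the probit link. With a bounded number of queries per point, uniform consistency over a fixed neighbourhood is impossible.

*Keywords:* Inverse binomial sampling; Logistic regression; Minimax risk; Mislabelling; Probit regression; Replication; Sequential design

## 1. Introduction and summary

Robustness of design, in the form given to it by Huber (1975) and surveyed by Wiens (2015), protects an experimenter against all response functions in an $L_2$ neighbourhood of the fitted model. Nie et al. (2018) brought this approach to active learning for linear regression. López-Fidalgo and Wiens (2022), henceforth LW, treated binary responses subject to both model error and mislabelling. Their method, ROBL, pairs sampling weights with estimation weights so that the asymptotic bias vanishes. Its mean squared prediction error is $c_*^2/n$, for an explicit constant $c_*$.

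This constant does not involve the size of the neighbourhood, which suggests that a good design can remove any amount of model error. But the analysis of LW, like that of Wiens (2021), is for errors of order $n^{-1/2}$, and LW optimize within a class of weighted likelihood methods. We ask how much model error can really be removed, by any design and any estimate, and at what cost. There are three parts to the answer.

(i) For the logistic link, the difficulty is governed by a truncated form of $c_*$, evaluated at the *true* response probabilities. One simple method attains this measure of difficulty up to a constant factor, for all response functions at once (Theorem 1). If the untruncated constant is finite, the bias can be removed exactly, however wrong the model is.

(ii) Over an $L_2$ neighbourhood of radius $\delta\gg n^{-1/2}$, with $\delta$ and the regressors bounded and the population non-atomic, we find the exact asymptotic minimax risk (Theorem 2). A one-step form of ROBL is asymptotically minimax among all procedures as long as $\delta\ll n^{-1/4}$. For fixed $\delta$ the minimax risk decreases only logarithmically in $n$.

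(iii) In a non-atomic population the gains beyond ROBL require replication, and the best rates can require that the number of replicates at a point depend on the responses seen there (Theorem 3).

Much of the related literature has a different target. Wang et al. (2018), Bach (2006) and Zrnic and Candès (2024) estimate a maximum likelihood fit or another M-estimand, for which one response per point suffices. Recent minimax rates for imbalanced data (arXiv:2612.39416) assume that the logistic model holds. The parameter of LW minimizes prediction error on the link scale, and is an average of an unbounded, nonlinear function of the response probabilities.

Several of our tools are known. The unbiased estimation of $\log p$ by inverse binomial sampling goes back to DeGroot (1959); see Mendo (2024) for log odds. Van Opheusden et al. (2020) apply it to sums of log probabilities, at an expected cost of $1/p$ per term, and allocate repetitions using estimates of the individual probabilities. Debiasing by random truncation is developed by McLeish (2011) and Rhee and Glynn (2015), and for Taylor series by Chopin et al. (2024). What Theorem 1 adds is that a single truncation law, needing no tuning, is optimal up to a constant for all response functions, including those for which inverse sampling has infinite expected cost.

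Lower bounds of order $n^{-1}+\delta^4$ for other functionals, under independent sampling, are due to Balakrishnan et al. (2023). Theorem 3(i) is an analogue, proved by the moment matching familiar from binomial mixtures (Tian et al., 2017). Theorem 2 determines exactly how far sequential design can go below this barrier. Advantages of adaptive replication in other problems are studied by Lee and Valiant (2021), Wang et al. (2022) and in arXiv:2612.50848. To our knowledge Theorems 1 and 2 are new, even for a model containing only an intercept.

The problem is formulated in Section 2. Sections 3, 4 and 5 present the three results in turn, and Section 6 discusses their limits. All proofs are in the Appendix.

## 2. Neighbourhoods, learners and loss

The predictors $x$ have a known distribution $q$ on a Borel subset $\chi$ of a Euclidean space. The regressors are $f(x)\in\mathbb R^d$. Primes denote transposes and dots denote derivatives. Throughout we make the following assumption.

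**Assumption (A1)** The matrix $M_q=E_q[ff']$ is finite and positive definite.

After a linear change of parameters we may take $M_q=I_d$. The leverage of $x$ is then $s(x)=\|f(x)\|^2$.

A query at $x$ returns a Bernoulli response with mean $P(x)\in(0,1)$, independently of the past. As in the binomial formulation of LW, a point may be queried more than once. A *learner* chooses points sequentially, using past responses and auxiliary randomization. It stops after $\nu$ queries and reports an estimate $\hat\theta$.

Let $G$ be the logistic distribution function $1/(1+e^{-t})$ or the standard normal one, and put $\bar G=1-G$. (LW scale the logistic distribution to unit variance, which divides our risks by $\pi^2/3$.) Mislabelling with probability $\gamma<1/2$ replaces $G$ by
$$H_\gamma=\gamma+(1-2\gamma)G.$$
For a given link $H=H_\gamma$, put $b(x)=H^{-1}(P(x))$. The target and the risk are
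$$\theta(P)=E_q[fb],\qquad \mathcal R(P)=E_P\|\hat\theta-\theta(P)\|^2. \tag{1}$$
We consider only those $P$ for which $E_q[\|f\||b|]<\infty$, so that the target exists.

When $b$ is square integrable, $f'\theta(P)$ is its least squares approximation. With $H=G$, the target is the parameter $\theta_0$ of LW, whatever mislabelling is present in $P$, and $n\mathcal R(P)$ is their mean squared prediction error. If $\gamma$ is known and $H=H_\gamma$, the target is their uncontaminated parameter $\theta_\gamma$.

A learner has *budget* $n$ on a class $\mathcal P$ if $E_P[\nu]\le n$ for all $P\in\mathcal P$. The minimax risk is
$$R_n(\mathcal P)=\inf\ \sup_{P\in\mathcal P}\mathcal R(P),$$
the infimum being over all such learners.

The information in one response at link value $t$, the constant of LW and their sampling weights are
$$\alpha(t)=\frac{\dot H(t)^2}{H(t)(1-H(t))},\qquad c_*(\theta)=E_q\left[\frac{\|f\|}{\sqrt{\alpha(f'\theta)}}\right],\qquad \pi_*(x;\theta)=\frac{\|f(x)\|}{c_*(\theta)\sqrt{\alpha(f'(x)\theta)}}.$$
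For a parameter set $\Theta$, the neighbourhood of radius $\delta$ is
$$\mathcal P(\delta)=\left\{H(f'\theta+\psi):\ \theta\in\Theta,\ E_q[f\psi]=0,\ E_q[\psi^2]\le\delta^2\right\}. \tag{2}$$
LW take $\delta=\tau_1/\sqrt n$ and an unknown $\gamma\le\tau_2/\sqrt n$.

## 3. Exactly unbiased sampling

In this section $H=G$ is logistic and no model is assumed. With $v=P(1-P)$, define
$$c(P)=E_q\left[\frac{\|f\|}{\sqrt v}\right],\qquad \omega_n(P)=E_q\left[\|f\|\log\left(1+\frac1{\sqrt{nv}}\right)\right]. \tag{3}$$
If the model is correct, $c(P)=c_*(\theta)$. In general $\omega_n(P)\le c(P)/\sqrt n$. By dominated convergence, $\omega_n(P)\to0$ even when $c(P)=\infty$.

Let $a=E_q\|f\|$. A *probe* with cap $K\in\{1,2,\dots,\infty\}$ consists of three steps.

1. Draw $x$ from the density $\|f\|/a$ with respect to $q$. Independently draw $T\le K$ with $\Pr(T\ge k)=k^{-1/2}$ for all integers $1\le k\le K$.
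2. Query $x$ until some response differs from the first response $Y_1$, or until $T$ responses have been obtained. Let $J$ be the number of responses equal to $Y_1$.
3. Report
$$W=\frac{a f(x)}{\|f(x)\|}\,(2Y_1-1)\sum_{k=1}^Jk^{-1/2}. \tag{4}$$

To meet a budget $n\ge8$, take $K=\lfloor n/8\rfloor$. Make probes until at least $K$ queries have been used, and count the probes. Do this twice, and let $m$ be the larger count. The *probing learner* reports the average of $m$ fresh probes.

**Theorem 1.** *Let the link be logistic.*

*(i) If $c(P)<\infty$, the average of any fixed number of probes with $K=\infty$ is exactly unbiased for $\theta(P)$, and*
$$E_P[\nu]\cdot\mathcal R(P)\le4\pi\,c(P)^2 .$$

*(ii) For every $n\ge8$ and every $P$, the probing learner satisfies $E_P[\nu]\le n$ and*
$$\mathcal R(P)\le1216\,\omega_n(P)^2 .$$

*(iii) For every $n\ge4$ and every $P$, there is a $P_1$ whose log odds satisfy $|b_1|\le\max(|b|,\log2)$, with $\omega_n(P_1)^2\le\frac98\omega_n(P)^2$ and*
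$$R_n(\{P,P_1\})\ge\frac{\omega_n(P)^2}{96\,d}.$$

*(iv) For every $P$ and every $\eta>0$,*
$$\liminf_{n\to\infty}\ nR_n\left(\{P_1:\sup_x|b_1(x)-b(x)|\le\eta\}\right)\ge c(P)^2 .$$

Call a class *solid* if, along with $P$, it contains every $P_1$ with $|b_1|\le\max(|b|,\log 2)$. Parts (ii) and (iii) give the following at once.

**Corollary 1.** *For the logistic link, every solid class $\mathcal P$ and every $n\ge8$,*
$$\frac1{96\,d}\sup_{\mathcal P}\omega_n^2\ \le\ R_n(\mathcal P)\ \le\ 1216\sup_{\mathcal P}\omega_n^2 .$$
*The same learner achieves the upper bound for all classes.*

**Remarks:**

1. By (ii) and (iv), the local minimax risk at $P$ is of order $1/n$ if and only if $c(P)<\infty$. By (i), exact unbiasedness then costs at most a factor $4\pi$ relative to the bound in (iv), in any dimension.
2. The weights $\pi_*$ devote effort proportional to $\|f\|/\sqrt v$ to each point, with $v$ supplied by the model. Without a model, merely learning the order of magnitude of $v(x)$ takes about $1/v(x)$ queries. An uncapped probe spends of order $1/\sqrt{v(x)}$ queries on average, and so follows the allocation of LW without learning it.

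### 3.1. Examples: Rare events and exponential tails

Suppose that $P(x)/p_0$ lies between two positive constants, with $p_0$ small. Then $\omega_n(P)\asymp a\log(1+(np_0)^{-1/2})$. Since $a^2\le d$, the risk of the probing learner is $O(d/(np_0))$, whether or not the model is correct.

Next let $f$ be bounded and $q$ non-atomic. For $\lambda>0$ consider the solid class
$$\mathcal T_\lambda=\left\{P:\ E_q\exp\{\lambda\max(|b|,1)\}\le2e^\lambda\right\}.$$
With $\lambda_0=\min(\lambda,1/2)$, the inequalities $\log(1+y)\le y^{2\lambda_0}/(2\lambda_0)$ and $1/v\le4e^{|b|}$ give $\sup\omega_n=O(n^{-\lambda_0})$. For $\lambda\ge1/2$ this order is attained at $b\equiv0$. For $\lambda<1/2$ it is attained by taking $b=\log n$ on a subset of $\{\|f\|\ge1/2\}$ of mass $n^{-\lambda}$, and $b=0$ elsewhere. Hence
$$R_n(\mathcal T_\lambda)\asymp n^{-\min(2\lambda,1)}. \tag{5}$$

## 4. Asymptotic minimax theory

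We return to the neighbourhood (2), with $G$ logistic or normal, and with $H=H_\gamma$ for a fixed, known $\gamma\in[0,1/2)$. Unknown mislabelling is treated in Corollary 2.

**Assumption (A2)** The regressors are bounded, $q$ is non-atomic, and $\Theta$ is compact and convex with non-empty interior.

Define
$$\bar c=\max_\Theta c_*(\theta),\qquad \bar s=\operatorname{ess\,sup}s(x),\qquad \kappa=\frac{\sqrt2-1}2,\qquad L_n=\begin{cases}\bar G^{-1}(n^{-1}),&\gamma=0,\\ \bar G^{-1}(n^{-1/2}),&\gamma>0.\end{cases}$$
Roughly, $L_n$ is the largest link value that $n$ responses can distinguish from infinity. Put
$$B_n(\delta)=\frac{\bar c^{\,2}}n+\frac{\kappa^2\,\bar s\,\delta^4}{L_n^2}. \tag{6}$$

**Theorem 2.** *Assume (A2).*

*(i) The learner of Section 4.1, defined for all large $n$, makes at most $n$ queries and does not depend on $\delta$. Uniformly for $\delta$ in any bounded set,*
$$\sup_{P\in\mathcal P(\delta)}\mathcal R(P)\le(1+o(1))B_n(\delta).$$
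*This remains true, for the target (1), if the condition $E_q[f\psi]=0$ is dropped from (2).*

*(ii) If $\delta_n$ is bounded and $n\delta_n^2\to\infty$, then*
$$R_n(\mathcal P(\delta_n))=(1+o(1))B_n(\delta_n).$$

**Corollary 2.** *Assume (A2), and let $\delta_n$ be as in Theorem 2(ii). Suppose that $P=H_\gamma(f'\theta+\psi)$, where $(\theta,\psi)$ is as in (2) with radius $\delta_n$, and $\gamma\in[0,\Gamma_n]$ is unknown. Compute $B_n$ for the link $G$.*

*(i) If $\Gamma_n=o(\delta_n)$, the minimax risk for $\theta_0=E_q[fG^{-1}(P)]$, with the maximum taken jointly over $(\theta,\psi,\gamma)$, is $(1+o(1))B_n(\delta_n)$.*

*(ii) If $\Gamma_n=O(n^{-1/2})$, the minimax risk for the uncontaminated parameter $\theta$ is of exact order $B_n(\delta_n)$.*

**Remarks:**

1. For $\gamma=0$, the initialization and step (i) of Section 4.1 form a one-step version of ROBL. The proof shows that these steps alone have risk at most
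$$(\bar c^{\,2}+o(1))/n+O(\delta^4). \tag{7}$$
They are therefore asymptotically minimax for $n^{-1/2}\ll\delta\ll n^{-1/4}$. In that range nothing is lost by the restriction of LW to unbiased weights.
2. The two terms of (6) balance at $\delta\asymp n^{-1/4}\sqrt{L_n}$. This is the largest order of model error compatible with a risk of order $1/n$.
3. Fix $\delta$, and take the logistic link with $\gamma=0$. A worst-case root mean squared error $\epsilon$ then requires $\exp\{(1+o(1))\kappa\sqrt{\bar s}\,\delta^2/\epsilon\}$ queries as $\epsilon\to0$. In linear regression with bounded error variance, the average of $f(x)Y$ under random sampling needs only $O(\epsilon^{-2})$.
4. Passing from $\gamma=0$ to any fixed $\gamma>0$ asymptotically multiplies the second term of (6) by 4 for the logistic link, and by 2 for the probit link.
5. The model errors used in the lower bound live on two small sets of nearly maximal leverage. The link values there have opposite signs, and magnitudes of about $L_n$ and $(1+\sqrt2)L_n$. No learner can tell which set carries the larger magnitude.

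### 4.1. A minimax sampling and estimation method

Define $\rho$ by
$$t-\beta=\frac{H(t)-H(\beta)}{\dot H(\beta)}+\{H(t)-H(\beta)\}^2\rho(\beta,t), \tag{8}$$
and by continuity at $t=\beta$. ROBL estimates the contribution of the first term on the right. We estimate that of the second by two-phase sampling, with second-phase probabilities proportional to size as in Hansen and Hurwitz (1943).

Let $z=\lceil\exp\sqrt{\log n}\rceil$. This is $n^{o(1)}$, but grows faster than every power of $\log n$. Put
$$n_0=\lceil n^{2/3}\rceil,\quad m_1=\lfloor z\sqrt n\rfloor,\quad k_1=\lfloor\sqrt n/z^2\rfloor,\quad m_2=z^5,\quad k_2=\lfloor n/z^6\rfloor,$$
and $n_1=n-n_0-2m_1k_1-m_2k_2\sim n$. Let $w_n=z^7/n$ if $\gamma=0$, and $w_n=(z^7/n)^{1/2}$ if $\gamma>0$. Put $L=\bar G^{-1}(w_n)$, so that $L\sim L_n$.

**Initialization** Draw $n_0$ points from $q$ and query each once. Let $\hat\xi$ be the average of $f(x)Y$. Let $\tilde\theta$ minimize $\|\hat\xi-\xi(\theta)\|$ over $\Theta$, where $\xi(\theta)=E_q[fH(f'\theta)]$. Write $\beta=f'\tilde\theta$ and $\tilde p=H(\beta)$.

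**(i) Scoring** Draw $n_1$ points from the density $\pi_*(\cdot\,;\tilde\theta)$ with respect to $q$, and query each once. Let $A_1$ be the average of
$$\frac{f(x)\,(Y-\tilde p(x))}{\pi_*(x;\tilde\theta)\,\dot H(\beta(x))}.$$

**(ii) Screening** Draw $x_1,\dots,x_{m_1}$ from $q$. At each $x_j$ obtain two independent averages $\bar Y_{j1},\bar Y_{j2}$ of $k_1$ responses. Put
$$U_j=(\bar Y_{j1}-\tilde p(x_j))(\bar Y_{j2}-\tilde p(x_j)),\qquad \bar U=m_1^{-1}\sum_j|U_j|.$$

**(iii) Follow-up** Draw $m_2$ indices $j$ independently, with probabilities proportional to $|U_j|$. For each draw obtain the average $\bar Y$ of $k_2$ fresh responses at $x_j$, and put
$$\hat b=\begin{cases}(1+\kappa)L,&\bar Y>H(L),\\ H^{-1}(\bar Y),&H(-L)\le\bar Y\le H(L),\\ -(1+\kappa)L,&\bar Y<H(-L).\end{cases}$$
Let $A_2$ be the average, over the draws, of $\bar U\operatorname{sgn}(U_j)f(x_j)\rho(\beta(x_j),\hat b)$. If $\bar U=0$, put $A_2=0$.

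The estimate is $\hat\theta=\tilde\theta+A_1+A_2$.

## 5. Restricted replication

A learner is *$k$-limited* if it never queries any point more than $k$ times. It is *committed* if it fixes the number of queries at each new point before seeing a response there, makes them, and never returns. Both kinds may use earlier responses to choose the next point. Every design fixed in advance is committed. When $q$ is non-atomic, ROBL is almost surely 1-limited in both its group and sequential forms.

**Theorem 3.** *Assume (A2).*

*(i) In the setting of Section 4, for each $k$ there are $c,\delta_0>0$ such that the following holds for all $n$ and all $\delta\le\delta_0$. Every $k$-limited learner with budget $n$ on $\mathcal P(\delta)$ has maximum risk at least $c\,\delta^4$.*

*(ii) For the logistic link $H=G$ and $0<\lambda<1$, there is $c>0$ such that every committed learner with budget $n$ on $\mathcal T_\lambda$ has maximum risk at least $c\,n^{-2\lambda/(1+\lambda)}$.*

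By (7), the order $\delta^4$ in (i) is attained with $k=1$. The rate in (ii) is slower than (5) by a power of $n$. On $\mathcal T_{1/2}$, for instance, committed learners have maximum risk of order at least $n^{-2/3}$, while the probing learner achieves $n^{-1}$.

## 6. Discussion

The constant of LW has a role well beyond their local analysis. It gives the minimax risk among all procedures for $n^{-1/2}\ll\delta\ll n^{-1/4}\sqrt{L_n}$. In the form (3), it describes the logistic problem with no model at all. What design cannot remove is the effect of points whose link values are too extreme to measure, and an $L_2$ bound says little about those.

Our positive results beyond (7) need independent repeated responses, as are available in dose–response experiments or from a pool of annotators. If each point carries one fixed label, Theorem 3(i) is the relevant statement. The probing learner is easy to use, but its budget holds in expectation and its constant has not been optimized. The method of Section 4.1 is tuned for the proof, and we do not propose it for moderate $n$.

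We have not determined whether the factor $d$ in Theorem 1(iii) is needed, or the exact constant in Corollary 2(ii). When $\sqrt n\,\delta$ stays bounded, Theorem 2 gives only an upper bound. Classification error has not been considered.

## Appendix. Derivations

The *transcript* of a learner consists of its auxiliary randomization and its responses. We use one standard consequence of Wald's identity. If the Kullback–Leibler divergence from $P(x)$ to $P_1(x)$ is at most $D_0$ at every $x$, then the divergence between the transcript laws is at most $D_0E_P[\nu]$. By Pinsker's inequality, their total variation distance then satisfies
$$\mathrm{TV}\le\sqrt{D_0E_P[\nu]/2}. \tag{A.1}$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

The first lemma is a form of the van Trees inequality (Gill and Levit, 1995). The perturbation is chosen so that no point is more informative than another, which makes the bound independent of the design.

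**Lemma 1.** *Let $b$ be bounded on a set $E\subset\chi$. Put*
$$h=\frac{1_E\,f}{\|f\|\sqrt{\alpha(b)}},\qquad c_E=E_q\left[\frac{1_E\|f\|}{\sqrt{\alpha(b)}}\right],\qquad P_t=H(b+t'h),$$
*with $h=0$ where $f=0$. For $0<r\le1$ there is a prior on $\{\|t\|\le r\}$ under which every learner with budget $n$ on $\{P_t:\|t\|\le r\}$ has average risk at least*
$$\frac{c_E^2}{n(1+Cr)+C_d/r^2}.$$
*Here $C_d$ depends only on $d$, and $C$ only on $H$ and the bound for $|b|$ on $E$.*

**Proof.** Take a prior density $\varphi^2$, where $\varphi$ is a fixed smooth function with compact support in the unit ball, rescaled to radius $r$. Its score has second moment $4\int\|\nabla\varphi\|^2=C_d/r^2$.

The score of the transcript with respect to $t$ is a stopped martingale. A query at $x$ contributes an increment with conditional second moment $\|h(x)\|^2\alpha(b(x)+t'h(x))\le1+Cr$. This score therefore has mean zero and second moment at most $n(1+Cr)$. The sum $S$ of the two scores satisfies $E\|S\|^2\le n(1+Cr)+C_d/r^2$.

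The map $t\mapsto\theta(P_t)$ has divergence $E_q[f'h]=c_E$. We may assume that the average risk is finite. Integrating by parts in $t$ for each transcript, and then integrating over transcripts, gives $E[(\hat\theta-\theta(P_t))'S]=c_E$. The Cauchy–Schwarz inequality both justifies the interchange and gives the bound. □

**Proof of Theorem 1.** Write $\ell_n=\log(1+(nv)^{-1/2})$. Let $\nu_1$ be the number of queries in one probe, and put $\mu=E[\nu_1]$.

(i) Condition on $x$, and write $p=P(x)$ and $\bar p=1-p$. For $k\le K$ we have $\Pr(J\ge k,Y_1=1)=k^{-1/2}p^k$, and likewise for $Y_1=0$ with $\bar p$ in place of $p$. Hence $Z=(2Y_1-1)\sum_{k\le J}k^{-1/2}$ satisfies
$$E[Z\mid x]=\sum_{k\le K}\frac{p^k-\bar p^{\,k}}k,\qquad Z^2\le4J\le4\nu_1. \tag{A.2}$$
For $K=\infty$ the sum is $\log(p/\bar p)=b(x)$, so that $E[W]=\theta(P)$. For every $K$ we have $E\|W\|^2\le4a^2\mu$.

Wallis's inequality gives $(j+1)^{-1/2}\le\sqrt\pi\binom{2j}j4^{-j}$. By the binomial series,
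$$E[\nu_1\mid x]\le1+\sum_{j\ge1}\frac{p^j+\bar p^{\,j}}{\sqrt{j+1}}\le1+\sqrt\pi\left(p^{-1/2}+\bar p^{\,-1/2}-2\right)\le\sqrt{\pi/v}. \tag{A.3}$$
The last step uses $(p^{-1/2}-1)(\bar p^{\,-1/2}-1)\ge0$. Thus $a\mu\le\sqrt\pi\,c(P)$. The average of $m$ probes has risk at most $4a^2\mu/m$ and expected cost $m\mu$. This proves (i).

(ii) We bound the bias, the cost of a probe and the number of probes in turn. Since $\max(p,\bar p)\le e^{-v}$ and $e^{-y}\le1/(1+y)$, (A.2) gives
$$|E[Z\mid x]-b(x)|\le\sum_{k>K}\frac{e^{-vk}}k\le\int_K^\infty\frac{dt}{t(1+vt)}=\log\left(1+\frac1{Kv}\right)\le2\ell_K .$$
Hence $\|E[W]-\theta(P)\|\le2\omega_K$.

Next, $\nu_1\le T$ and $E[T]\le2\sqrt K$. Together with (A.3) and $\log(1+y)\ge\min(1,y)\log2$, this gives
$$E[\nu_1\mid x]\le2\sqrt K\min\{1,(Kv)^{-1/2}\}\le3\sqrt K\,\ell_K .$$
Hence $a\mu\le3\sqrt K\,\omega_K$.

Let $M$ be one of the two preliminary counts. Its run uses fewer than $2K$ queries, so $\mu E[M]\le2K$ by Wald's identity. Thus $\mu E[m]\le4K$, and $E_P[\nu]\le8K\le n$. By Markov's inequality, $\Pr(M\le y)\le y\mu/K$ for all $y>0$. The two counts are independent, so
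$$E[1/m]=\int_0^\infty\Pr(m\le1/t)\,dt\le\int_0^\infty\min\left\{1,\left(\frac\mu{Kt}\right)^2\right\}dt=\frac{2\mu}K .$$
The final probes are independent of $m$. Therefore
$$\mathcal R(P)\le4\omega_K^2+4a^2\mu\cdot\frac{2\mu}K\le76\,\omega_K^2 .$$
Finally $K\ge n/16$, so $\omega_K\le4\omega_n$ by concavity of the logarithm.

(iii) Let $e$ be uniform on $\{\pm d^{-1/2}\}^d$. Comparing second and fourth moments gives $E_e|e'f|\ge\|f\|/\sqrt{3d}$. We may therefore fix a unit vector $e$ with $E_q[|e'f|\ell_n]\ge\omega_n/\sqrt{3d}$.

Take $\operatorname{sgn}(0)=1$. One of the two sets on which $\operatorname{sgn}(b)\,e'f$ has constant sign carries at least half of this expectation. Call it $A$, and put $b_1=b-\operatorname{sgn}(b)\ell_n1_A$. Then
$$\|\theta(P)-\theta(P_1)\|\ge\frac{\omega_n(P)}{2\sqrt{3d}}. \tag{A.4}$$

Since $v^{-1/2}=2\cosh(b/2)$ and $n\ge4$, we have $\ell_n\le|b|/2+\log2$. Hence $|b_1|\le\max(|b|,\log2)$. It follows that $P_1(1-P_1)\ge\min(v,2/9)\ge8v/9$, and so $\omega_n(P_1)^2\le\frac98\omega_n(P)^2$.

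The divergence from $P(x)$ to $P_1(x)$ is the first-order Taylor remainder of $\log(1+e^t)$ between $b$ and $b_1$. The second derivative of this function is $G\bar G$, whose logarithm is 1-Lipschitz. With $y=(nv)^{-1/2}$, the divergence is therefore at most
$$\tfrac12v\,e^{\ell_n}\ell_n^2=\tfrac12v(1+y)\log^2(1+y)\le\tfrac12vy^2=\frac1{2n}.$$
By (A.1), $\mathrm{TV}\le1/2$. For every value of $\hat\theta$ the two losses sum to at least $\|\theta(P)-\theta(P_1)\|^2/2$. The larger risk is thus at least $\|\theta(P)-\theta(P_1)\|^2/8$, and (A.4) completes the proof.

(iv) Here $\alpha(b)=v$. Apply Lemma 1 with $E=\{|b|\le B\}$ and $r=n^{-1/4}$. For large $n$ all the $P_t$ lie in the neighbourhood, so the lower limit is at least $c_E^2$. Now let $B\to\infty$. □

**Proof of Theorem 2.** (i) Let $b=f'\theta+\psi$, with $\theta\in\Theta$ and $E_q[\psi^2]\le\delta^2$. Orthogonality will not be used. All constants and $o(1)$ terms are uniform in $\theta$, $\psi$ and bounded $\delta$. Put
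$$u=b-\beta,\qquad\Delta=P-\tilde p,\qquad D^2=E_q[u^2].$$
Note that $\beta$ and $f'\theta$ are bounded, and that $|\Delta|\le\min(1,C|u|)$.

*The initial estimate.* On bounded sets $\dot H$ is bounded below. Hence $(\theta_1-\theta_2)'(\xi(\theta_1)-\xi(\theta_2))\ge c\|\theta_1-\theta_2\|^2$ on $\Theta$, and so $\|\tilde\theta-\theta\|\le C\|\hat\xi-\xi(\theta)\|$. Also $\|E\hat\xi-\xi(\theta)\|\le C\delta$ and $E\|\hat\xi-E\hat\xi\|^4\le C/n_0^2$. Since $D\le\delta+\|\tilde\theta-\theta\|$,
$$E[D^4]\le C(\delta^4+n^{-4/3}). \tag{A.5}$$
Until the last step we condition on $\tilde\theta$. By (8),
$$\theta(P)=\tilde\theta+E_q[f\Delta/\dot H(\beta)]+E_q[f\Delta^2\rho(\beta,b)]. \tag{A.6}$$

*The function $\rho$.* It is the ratio of $t-\beta-\{H(t)-H(\beta)\}/\dot H(\beta)$ to $\{H(t)-H(\beta)\}^2$. Each of these is $(t-\beta)^2$ times a smooth function, and in the denominator that function is positive. Hence $\rho$ is smooth.

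For bounded $\beta$ and $|t-\beta|\ge1$, the denominator is bounded below. Since $t\dot H(t)$ is bounded, so is $\partial\rho/\partial t$ there. Thus $\rho$ is Lipschitz in $t$ on the whole line, uniformly for bounded $\beta$. In particular $|\rho(\beta,\hat b)|\le CL$. Taylor's theorem also gives $\Delta^2|\rho(\beta,b)|\le Cu^2$.

*The scoring step.* The mean of $A_1$ is the second term on the right of (A.6). Because $E[(Y-\tilde p)^2\mid x]=\tilde p(1-\tilde p)+(1-2\tilde p)\Delta$,
$$\operatorname{tr}\operatorname{cov}A_1\le\frac{c_*(\tilde\theta)^2+CD}{n_1}\le\frac{\bar c^{\,2}+CD}{n_1}. \tag{A.7}$$

*The variance of $A_2$.* Given $x_j$, the variable $U_j$ has mean $\Delta^2$ and second moment at most $(\Delta^2+1/k_1)^2$. Hence
$$E|U_j|\le CD^2+1/k_1,\qquad E[U_j^2]\le C(D^2+k_1^{-2}).$$
Let $\bar\rho(x)$ be the mean of $\rho(\beta(x),\hat b)$ when $x$ is followed up. Given the screening data, $A_2$ has mean $m_1^{-1}\sum_jU_jf(x_j)\bar\rho(x_j)$ and total variance at most $CL^2\bar U^2/m_2$. It follows that $E[A_2]=E_q[f\Delta^2\bar\rho]$. Using $E[\bar U^2]\le(E|U_1|)^2+E[U_1^2]/m_1$, we also obtain
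$$\operatorname{tr}\operatorname{cov}A_2\le CL^2\left\{\frac{D^2+k_1^{-2}}{m_1}+\frac{D^4+k_1^{-2}}{m_2}\right\}\le\frac{CL^2}z\left(D^4+\frac1n\right). \tag{A.8}$$
The last step uses $k_1^{-2}\le Cz^4/n$ and $D^2/\sqrt n\le D^4+1/n$.

*The bias.* We claim that, at every $x$,
$$\Delta^2\,|\bar\rho-\rho(\beta,b)|\le(1+o(1))\frac{\kappa\psi^2}L+Cz^{-1/3}u^2. \tag{A.9}$$
By symmetry we may suppose that $b\ge0$. Put
$$w=\bar G(b),\qquad\hat w=\frac{1-\bar Y-\gamma}{1-2\gamma},\qquad w_+=\max(w,w_n),\qquad\eta=z^{-1/3}.$$
A response has variance at most $\gamma+w$, and $w_+^2/(\gamma+w_+)\ge cz^7/n$. Bernstein's inequality gives
$$\Pr(|\hat w-w|>\eta w_+)\le2\exp\left\{-\frac{ck_2\eta^2w_+^2}{\gamma+w_+}\right\}\le2\exp(-cz^{1/3}).$$
We always have $\Delta^2|\rho(\beta,\hat b)-\rho(\beta,b)|\le C\Delta^2(L+|u|)\le CLu^2$. The exceptional event is therefore absorbed in the last term of (A.9).

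Suppose now that $|\hat w-w|\le\eta w_+$. If $w\le w_n/2$, then $b\ge L$ and $\hat w<w_n$, so that $\hat b=(1+\kappa)L$. If $w>w_n/2$, then $|\hat w/w-1|\le2\eta$. As $\dot G/\bar G$ is bounded below on $[-1,\infty)$, this gives $|\bar G^{-1}(\hat w)-b|\le C\eta$. So for large $n$ one of the following holds:

(a) $|\hat b-b|\le C\eta$;

(b) $b\ge L-1$ and $\hat b=(1+\kappa)L$.

In case (a), the Lipschitz property bounds the error by $C\eta u^2$.

In case (b), (8) gives $\Delta^2\rho(\beta,b)=b+O(1)$. It also gives
$$\Delta^2\rho(\beta,\hat b)=\left\{\frac{H(b)-H(\beta)}{H(\hat b)-H(\beta)}\right\}^2(\hat b+O(1))=(1+\kappa)L+O(1),$$
because the ratio is $1+O(\bar G(L-1))$ and $L\bar G(L-1)$ is bounded. Now
$$|(1+\kappa)L-y|\le\kappa y^2/L\qquad\text{for all }y\ge L.$$
Indeed, for $y\le(1+\kappa)L$ the left side is at most $\kappa L$. For larger $y$, the quadratic $\kappa y^2/L-y+(1+\kappa)L$ is non-negative, since its discriminant is $1-4\kappa(1+\kappa)=0$. The error in case (b) is thus at most $\kappa b^2/L+C$. Since $b\ge L-1$ and $|b-\psi|\le C$, this is $(1+o(1))\kappa\psi^2/L$. This proves (A.9).

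By (A.6) and (A.9), the conditional bias of $\hat\theta$ has norm at most
$$(1+o(1))\,\kappa\sqrt{\bar s}\,\delta^2/L+Cz^{-1/3}D^2 .$$

*Conclusion.* Given $\tilde\theta$, the vectors $A_1$ and $A_2$ are independent. We average over $\tilde\theta$, using (A.5), (A.7), (A.8) and Minkowski's inequality, to obtain
$$\mathcal R(P)\le\frac{\bar c^{\,2}+C(\delta+n^{-1/3})}{n_1}+\frac{CL^2}z\left(\delta^4+\frac1n\right)+\left\{(1+o(1))\frac{\kappa\sqrt{\bar s}\,\delta^2}L+\frac{C(\delta^2+n^{-2/3})}{z^{1/3}}\right\}^2 .$$
Considering $\delta\le n^{-1/8}$ and $\delta>n^{-1/8}$ separately shows that $\delta/n\le n^{-9/8}+n^{-5/8}\delta^4$. Since $z$ outgrows every power of $L$, the right side is $(1+o(1))B_n(\delta)$.

If $A_2$ is omitted, the conditional bias has norm at most $CD^2$ by (A.6). This gives (7).

(ii) Only the lower bound remains. Fix a small $\eta>0$ and a large $T$. Choose $\theta^\circ$ interior to $\Theta$ with $c_*(\theta^\circ)\ge\bar c-\eta$. Choose $f_0$ in the support of the law of $f$ with $\|f_0\|^2=\bar s$. The set $S=\{\|f-f_0\|\le\eta\}$ has positive mass.

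In this part define $L$ by $\bar G(L)=(nz)^{-1}$ if $\gamma=0$, and by $\bar G(L)=(nz)^{-1/2}$ if $\gamma>0$. Again $L\sim L_n$. Put
$$A=(1+\sqrt2)L,\qquad\varepsilon=\frac{(1-\eta)\delta_n^2}{A^2+L^2}.$$
Since $\varepsilon\to0$, for large $n$ there are disjoint sets $S_1,S_2\subset S$, each of mass $\varepsilon$. Let $E$ be the complement of their union, and let $h$ be as in Lemma 1 for the function $f'\theta^\circ$ on $E$. For $\sigma\in\{-1,0,1\}$ and $\|t\|\le T/\sqrt n$, define
$$b_{\sigma,t}=\begin{cases}f'\theta^\circ+t'h&\text{on }E,\\ \tfrac12(A+L)+\tfrac\sigma2(A-L)&\text{on }S_1,\\ -\tfrac12(A+L)+\tfrac\sigma2(A-L)&\text{on }S_2.\end{cases}$$
Let $\theta_{\sigma,t}$ be the corresponding target.

Because $n\delta_n^2\to\infty$, for large $n$ we have
$$E_q[(b_{\sigma,t}-f'\theta^\circ)^2]\le\varepsilon\{(A+C)^2+(L+C)^2\}+CT^2/n\le\delta_n^2 .$$
The least squares residual of $b_{\sigma,t}$ has no larger norm. Also
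$$\|\theta_{\sigma,t}-\theta^\circ\|\le C(T/\sqrt n+\varepsilon L)\le C_T\sqrt{B_n(\delta_n)}\to0. \tag{A.10}$$
Hence all these response functions belong to $\mathcal P(\delta_n)$.

We have $\theta_{\sigma,t}=\theta_{0,t}+\sigma g$, where $g=\frac12(A-L)E_q[f1_{S_1\cup S_2}]$. Since $(A-L)/(A^2+L^2)=\kappa/L$,
$$\|g\|\ge(1-\eta)(\sqrt{\bar s}-\eta)\,\kappa\delta_n^2/L. \tag{A.11}$$

The response probabilities under $(\sigma,t)$ and $(0,t)$ differ by at most $\bar G(L)$ at every point. If $\gamma=0$, coupling the responses query by query gives $\mathrm{TV}\le n\bar G(L)=1/z$. If $\gamma>0$, the divergence per query is at most $\bar G(L)^2/\{\gamma(1-\gamma)\}$, and (A.1) gives $\mathrm{TV}\le Cz^{-1/2}$.

Project $\hat\theta$ on the ball about $\theta^\circ$ given by (A.10). This increases none of the risks, and bounds every loss by $4C_T^2B_n$. The law of the transcript under $(\sigma,t)$ may then be replaced by its law under $(0,t)$, with error $o(B_n)$. Uniformly in $t$ and in the learner,
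$$\frac12\sum_{\sigma=\pm1}E_{\sigma,t}\|\hat\theta-\theta_{\sigma,t}\|^2\ge E_{0,t}\|\hat\theta-\theta_{0,t}\|^2+\|g\|^2-o(B_n).$$
Average over $t$ and apply Lemma 1 with $r=T/\sqrt n$. Since $c_E\to c_*(\theta^\circ)$,
$$R_n(\mathcal P(\delta_n))\ge\frac{(\bar c-\eta)^2}{n(1+C_d/T^2)}+\|g\|^2-o(B_n).$$
Now use (A.11), divide by $B_n$, and let $n\to\infty$, then $T\to\infty$ and $\eta\to0$. □

**Proof of Corollary 2.** Both lower bounds follow from Theorem 2 on taking $\gamma=0$.

For the upper bounds let $\zeta=G^{-1}\circ H_\gamma$. This function is odd and increasing, and $\zeta(y)$ lies between $0$ and $y$. For $y\ge0$ we have $\bar G(\zeta(y))\le\bar G(y)+\gamma$. As $\dot G/\bar G$ is bounded below on $[0,\infty)$,
$$|\zeta(y)-y|\le\min\{|y|,\ C\gamma/\bar G(|y|)\}. \tag{A.12}$$
Put $y=f'\theta+\psi$, so that $G^{-1}(P)=\zeta(y)$.

(i) Let $B$ be a bound for $|f'\theta|$. If $|y|\le B$, then $|\zeta(y)-y|\le C\gamma$. If $y>B$, then $B-C\gamma\le\zeta(y)\le y$, and the case $y<-B$ is symmetric. In all cases $|\zeta(y)-f'\theta|\le|\psi|+C\gamma$. Theorem 2(i), without orthogonality, now applies with the link $G$ and the radius $\delta_n+C\Gamma_n\sim\delta_n$.

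(ii) Put $L_0=\bar G^{-1}(n^{-1/4})\asymp L_n$. By (A.12), for large $n$,
$$|\zeta(y)-y|\le\begin{cases}Cn^{-1/2},&|\psi|\le1,\\ Cn^{-1/4}\psi^2,&|\psi|>1,\ |y|\le L_0,\\ C\psi^2/L_0,&|y|>L_0.\end{cases}$$
Hence $\|\theta_0-\theta\|^2=O(B_n)$. Since $\Gamma_n=o(\delta_n)$, the result follows from (i). □

**Proof of Theorem 3.** Both parts use the same construction. Fix a set $S$ with $E_q[f1_S]\ne0$, a bounded function $b_0$, a number $\varepsilon\in(0,1)$ and two finitely supported laws $F_\pm$ with different means.

A *mark* is blank with probability $1-\varepsilon$, and is otherwise drawn from $F_\pm$. At a point of $S$ carrying a non-blank mark, $b$ equals the mark. Elsewhere $b=b_0$. Giving independent marks to the dyadic cubes of side $2^{-j}$ defines random response functions $P_{j,\pm}$.

As $q$ is non-atomic, the largest mass of a cube tends to zero as $j\to\infty$. By Chebyshev's inequality, the $q$-average of any bounded function of $(x,b(x))$ converges in probability to its mean. In particular $\theta(P_{j,\pm})\to\theta_\pm$, where
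$$g:=\|\theta_+-\theta_-\|=\varepsilon\left|\int t\,d(F_+-F_-)\right|\,\|E_q[f1_S]\| .$$

In the *ideal* experiment, each distinct queried point has its own independent mark. Interrupt the learner after $10n$ queries. The cube experiment and the ideal one can be coupled so that they agree unless two distinct queried points share a cube. The ideal experiment queries finitely many points, so the probability of this tends to zero as $j\to\infty$.

Suppose that $P_{j,\pm}$ lies in the class under study with probability tending to one, and that the two ideal transcript laws have $\mathrm{TV}\le1/2$. We claim that the maximum risk $R$ of the learner satisfies
$$R\ge g^2/60. \tag{A.13}$$
To see this, guess the sign by choosing whichever of $\theta_\pm$ is nearer to $\hat\theta$, and guess arbitrarily if the learner is interrupted. By Markov's inequality each error probability is at most $1/10+9R/g^2+o(1)$. Their sum is at least $1/2-o(1)$, which gives (A.13).

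(i) Take $b_0=f'\theta^\circ$, with $\theta^\circ$ interior to $\Theta$. On $[-1,1]$ the function $t$ is not a linear combination of $1,H(t),\dots,H(t)^k$. Such an identity would extend to the whole line by analyticity, and $H$ is bounded. Hence there is a finitely supported signed measure on $[-1,1]$ that annihilates $1,H,\dots,H^k$ but not $t$. Let $F_\pm$ be its normalized positive and negative parts.

The ideal transcript law of a $k$-limited learner depends only on the first $k$ moments of the response probability at each point. It is therefore the same under both signs.

Take $\varepsilon=c_1\delta^2$. If $c_1$ is small, then $E_q[(b-b_0)^2]\le\delta^2$ with probability tending to one. In that event the target is within $\delta$ of $\theta^\circ$, so $P_{j,\pm}\in\mathcal P(\delta)$ when $\delta_0$ is small. Since $g$ is a positive multiple of $\delta^2$, (A.13) gives the result.

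(ii) Take $b_0=0$, $p=(40n)^{-1/(1+\lambda)}$ and $\varepsilon=p^\lambda$. Let $F_+$ and $F_-$ be point masses at $G^{-1}(2p)$ and $G^{-1}(p)$. The average defining $\mathcal T_\lambda$ converges to a limit no larger than $e^\lambda+\varepsilon p^{-\lambda}<2e^\lambda$, so the membership condition holds.

The divergence between Bernoulli laws with means $2p$ and $p$ is at most $p/(1-p)\le2p$. By convexity, a batch of $l$ queries at a new point contributes at most $2\varepsilon pl$ to the divergence between the ideal transcripts. Each batch size, including that of an interrupted last batch, is determined before the batch starts. The chain rule therefore bounds the total by $20n\varepsilon p=1/2$, and $\mathrm{TV}\le1/2$.

Finally $g\ge\varepsilon\,\|E_q[f1_S]\|\log2$, and (A.13) gives the result. □
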